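# Reconstructing interaction models modulo associativity, commutativity and unit via views of square-root width

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interaction model is a term describing a distributed system, and a view is its projection onto some of the lifelines. Gate-based composition builds a global model from views, but different global models can have the same views. We determine how many lifelines the views must contain for this ambiguity to disappear. Modulo the associativity, commutativity and unit laws of interactions, a model with $N$ actions is determined by its views on $O(\sqrt N)$ lifelines, and this order is optimal. We also give a polynomial-time algorithm that recovers any model of size $\sigma$ from adaptively chosen views on $O(\sqrt\sigma)$ lifelines. If the laws $\mathsf{alt}(\varnothing,\varnothing)\approx\varnothing$ and $\mathsf{loop}(\varnothing)\approx\varnothing$ are added, $N$ lifelines may be necessary, but $O(\sqrt N)$ still determine the model up to empty branches.

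## 1 Introduction

*Context.* Interactions are terms whose leaves are communication actions located on *lifelines*. They are combined by sequencing ($\mathsf{seq}$), choice ($\mathsf{alt}$), parallel composition ($\mathsf{par}$) and repetition ($\mathsf{loop}$), and $\varnothing$ denotes the empty behavior. Nguetoum, Bannour, Le Gall and Mahe [10] compose two partial views into a global interaction by anti-unification, modulo a set $E$ of associativity, commutativity and unit laws. Their experiments project an interaction onto the two sides of a partition of its lifelines, compose the views, and compare the result with the original. The original is recovered on every benchmark.

Recovery is not always possible. Let $a=l_1!m$ and $b=l_2!m$. The following interactions behave differently, yet they have the same views modulo $E$.

| Interaction | View on $\{l_1\}$ | View on $\{l_2\}$ |
|---|---|---|
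| $\mathsf{alt}(\varnothing,\mathsf{seq}(a,b))$ | $\mathsf{alt}(\varnothing,a)$ | $\mathsf{alt}(\varnothing,b)$ |
| $\mathsf{alt}(a,b)$ | $\mathsf{alt}(a,\varnothing)$ | $\mathsf{alt}(\varnothing,b)$ |

We therefore ask: *how many lifelines must be observed together for the views of an interaction to determine it, and can it then be rebuilt efficiently?* Modulo $E$, the worst-case answer for $N$ actions is $\Theta(\sqrt N)$, and reconstruction from adaptively chosen views takes polynomial time.

*Method.* Suppose that two different interactions become equal when any one of $d$ lifelines is erased. We show that they contain $\Omega(d^2)$ actions. Below a commutative operator, each erasure matches the arguments of one term with those of the other, and we count actions along these matchings.

The difficulty comes from the unit laws. An erasure can remove an operator, after which associativity merges two levels of the term and the arguments no longer correspond. We control this with *anchors*: at most two lifelines keep the top operator of any term in place. Anchors also let an algorithm follow the same arguments of an unknown term from one view to the next.

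*Related work.* Global behaviors that local views cannot exclude are known as implied scenarios [2], and global types can be synthesized from local ones [9]. These works, like [10], do not bound the size of views that identify an arbitrary term.

Such bounds are known for simpler objects. A word is determined by its projections onto pairs of letters [3]. A rooted tree with distinct leaf labels and no unary nodes is determined by its triples of leaves [1]. A table with $p$ rows is determined by its marginals on $\lfloor\log_2p\rfloor+2$ columns [7]. Interactions combine nesting, commutativity and repeated labels, and none of these bounds extends to them.

The closest analogue of our quadratic bound that we know is due to Gartside and Greenwood [5]. A shortest nontrivial element of a free group that is killed by deleting any one of $d$ generators has length $\Theta(d^2)$; see also [4]. We do not use that result. We borrow three ideas from elsewhere. Our extremal interactions follow the classical quadratic formula for parity. The Cauchy–Schwarz step in Th.1 follows Khrapchenko's lower bound for such formulas [8]. Isolation by repeated halving is used in population recovery [11].

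*Contributions and paper organization.* Sec.2 fixes notation. In Sec.3 we prove the quadratic bound and derive upper and lower bounds of the same order on the width of views. In Sec.4 we give the reconstruction algorithm and prove its termination, correctness and complexity. Sec.5 treats further equations, and Sec.6 draws the consequences for composition.

## 2 Preliminaries

*Interactions.* We use the syntax of [10, Sec.6] over a finite set $\mathcal L$ of $n$ lifelines. An *atom* is an action $l!m$ or $l?m$, or a value passing $\mathsf{vp}(l_1,m,l_2)$ with $l_1\ne l_2$. Interactions are the ground terms built from atoms, $\varnothing$, the unary symbol $\mathsf{loop}$, and the binary symbols $\mathsf{seq},\mathsf{alt},\mathsf{par}$.

The equations $E$ make the three binary symbols associative, $\mathsf{alt}$ and $\mathsf{par}$ commutative, and $\varnothing$ a unit for $\mathsf{seq}$ and $\mathsf{par}$. Except in Sec.5, we identify $E$-equal terms and write $=$ for $=_E$. We write $\mathsf{size}(k)$ for the least number of symbols in a term equal to $k$.

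*Factors.* The normal form of $k$ is obtained by deleting the arguments $\varnothing$ of $\mathsf{seq}$ and $\mathsf{par}$ and flattening the associative symbols. It is unique up to the order of the arguments of $\mathsf{alt}$ and $\mathsf{par}$, and we make it unique by sorting them. The *kind* of $k$ is the head of its normal form, where all atoms count as one kind.

For a binary symbol $f$, a term is *$f$-prime* if its kind is not $f$ and it is not a unit of $f$. Normal forms give the following fact.

**(F1)** Every interaction is a unique $f$-product of $f$-primes, called its *factors*. They form a list for $\mathsf{seq}$ and a multiset otherwise, and a unit is the empty product. The factors of $f(s,t)$ are those of $s$ followed by those of $t$. Hence $f$ is cancellative on both sides. If $s$ and $t$ each have a factor, then $\mathsf{size}(f(s,t))=\mathsf{size}(s)+\mathsf{size}(t)+1$. The operator $\mathsf{loop}$ is injective.

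We omit $f$ when it is clear, and we count factors with multiplicity.

*Views.* For $L\subseteq\mathcal L$, the projection $\pi_L$ fixes $\varnothing$ and commutes with the operators. It keeps the actions located in $L$ and replaces the others by $\varnothing$. A value passing is kept if both its ends lie in $L$. It becomes the corresponding emission or reception if exactly one end does, and $\varnothing$ otherwise.

Projections respect $E$ and satisfy $\pi_L\pi_{L'}=\pi_{L\cap L'}$. We call $\pi_L(k)$ a *view of width $|L|$*. The *erasure* of $l$ is $e_l=\pi_{\mathcal L\setminus\{l\}}$. A set of lifelines is *small* if it has at most two elements.

*Counting.* Let $|k|_l$ be the number of occurrences of actions on $l$ in $k$, where a value passing counts once at each end. Put $|k|_D=\sum_{l\in D}|k|_l$, $|k|=|k|_{\mathcal L}$ and $\theta(k)=\{l\mid |k|_l>0\}$. The *weight* $w(k)$ is $|k|$ plus the number of occurrences of $\mathsf{loop}$ and of binary $\mathsf{alt}$. These quantities are invariant under $E$.

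**(F2)** If $l\in L$, then $|\pi_L(k)|_l=|k|_l$. If $|k|_l=0$, then $e_l(k)=k$.

**(F3)** We have $w(\pi_L(k))\le w(k)\le2\,\mathsf{size}(k)$, and $w(k)=0$ iff $k=\varnothing$. The term $k$ has at most $w(k)+1$ factors. Moreover $w(f(s,t))\ge w(s)+w(t)$, and removing a factor from a product of at least two factors decreases its weight.

## 3 Reconstruction width

**Definition 1.** A family $\mathcal S$ of sets of lifelines *determines* $k$ if $k$ is the only interaction $k'$ with $\pi_L(k')=\pi_L(k)$ for all $L\in\mathcal S$. The *reconstruction width* $\mathsf{rw}(k)$ is the least $d$ such that the sets of at most $d$ lifelines determine $k$.

**Definition 2.** Let $s\neq t$. A non-empty set $D\subseteq\mathcal L$ is *blind* for $s$ and $t$ if $e_l(s)=e_l(t)$ for every $l\in D$.

*Example 1.* Let $a,b,c$ be actions on three different lifelines. These lifelines form a blind set for
$$s=\mathsf{par}(\mathsf{seq}(c,\mathsf{par}(a,b)),\,c),\qquad t=\mathsf{par}(\mathsf{seq}(c,a),\,\mathsf{seq}(c,b)).$$
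Erasing $a$ or $b$ matches the two factors of $s$ with those of $t$. Erasing $c$ splits one factor of $s$ in two and removes the other.

### 3.1 Anchors

The next lemma shows that few erasures can split or remove a given factor.

**Lemma 1.** *Every interaction $k$ has a small set $A(k)\subseteq\theta(k)$ such that $\pi_L(k)$ has the kind of $k$ for all $L\supseteq A(k)$.*

*Proof.* If the kind is $\varnothing$, $\mathsf{loop}$ or $\mathsf{alt}$, take the empty set. For an atom, take one of its lifelines.

Otherwise $k$ is a $\mathsf{seq}$- or $\mathsf{par}$-product with at least two factors $x_1,x_2\ne\varnothing$. If $x_i$ contains $\mathsf{alt}$ or $\mathsf{loop}$, none of its projections is $\varnothing$. If it does not, it has an action, and we put the lifeline of that action in $A(k)$. For $L\supseteq A(k)$, both $\pi_L(x_1)$ and $\pi_L(x_2)$ contribute a factor to $\pi_L(k)$, so the kind is preserved. ∎

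We fix such a set $A(k)$ for each $k$ and call it the *anchor* of $k$. Primality depends only on the kind, so a prime stays prime in every view containing its anchor.

**Lemma 2.** *If $\pi_{S\cup U}(x)$ is $f$-prime for every small $U$, then $\pi_L(x)$ is $f$-prime for every $L\supseteq S$.*

*Proof.* Take $U=A(\pi_L(x))\subseteq L$. Then $\pi_{S\cup U}(x)=\pi_{S\cup U}(\pi_L(x))$ has the kind of $\pi_L(x)$. ∎

### 3.2 The cost of a blind set

**Theorem 1 (Quadratic bound).** *If $D$ is blind for $s$ and $t$, then*
$$36\,(|s|_D+|t|_D)\ \ge\ (|D|+5)^2 .$$

The induction loses five lifelines on average when it passes to factors. The shift by $5$ in the statement compensates for this loss.

*Proof.* We use induction on $\mathsf{size}(s)+\mathsf{size}(t)$, for all $D$ at once. Put $d=|D|$ and $M=|s|_D+|t|_D$. By (F2) and $s\ne t$, each lifeline of $D$ occurs in $s$ or $t$, so $M\ge d$. Since $36d\ge(d+5)^2$ for $1\le d\le25$, we may assume $d\ge26$.

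Some $l\in D$ lies outside $A(s)\cup A(t)$, so $s$ and $t$ have the same kind. As $M\geq 26$, they are neither $\varnothing$ nor atoms. If they are loops, $D$ is blind for their bodies and the induction hypothesis applies. So let their kind be a binary symbol $f$. Each of them has at least two factors.

Suppose that $s$ and $t$ share a factor, which for $f=\mathsf{seq}$ means the same first factor or the same last factor. Removing it leaves two different, smaller terms. By cancellation $D$ is blind for them, and the induction hypothesis applies. We now assume that no factor is shared.

**Claim.** *Let $x$ and $y$ be factors of $s$ and $t$ respectively, the first ones if $f=\mathsf{seq}$. If $e_l(x)=e_l(y)$ for all $l$ in a set $D'\subseteq D$ with $|D'|\ge d-5$, then $36M\ge(d+5)^2$.*

Indeed, write $s=f(x,s')$ and $t=f(y,t')$. Since no factor is shared, $x\ne y$ and $s'\ne t'$. By cancellation, $D'$ is blind for both pairs. Applying the induction hypothesis twice gives $36M\ge2d^2\ge(d+5)^2$.

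• **Case $f=\mathsf{seq}$.** Let $x,y$ be the first factors. For $l\in D\setminus(A(x)\cup A(y))$, the terms $e_l(x)$ and $e_l(y)$ are prime. Both are therefore the first factor of $e_l(s)=e_l(t)$, and the Claim applies.

• **Case $f\in\{\mathsf{alt},\mathsf{par}\}$.** Fix $l_0\in D$. Let $\mu\ge1$ be the largest value of $|x|_{l_0}$ over the factors $x$ of $s$ and $t$. Let $x_1,\dots,x_p$ and $y_1,\dots,y_q$ be the factors of $s$ and of $t$ that attain $\mu$. By symmetry assume $p\ge q$.

For each $l\in D\setminus\{l_0\}$, fix a bijection between the factors of $e_l(s)$ and those of $e_l(t)$ that pairs equal terms. If $l\notin A(x_i)$, then $e_l(x_i)$ is a single factor with $\mu$ actions on $l_0$. Its partner is a factor of $e_l(y)$ for some factor $y$ of $t$. Then $|y|_{l_0}\ge\mu$, so $y$ is some $y_j$. Different indices $i$ give different indices $j$, since $y_j$ has only $\mu$ actions on $l_0$.

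Let $P_l$ consist of the pairs $(i,j)$ obtained in this way for which also $l\notin A(y_j)$. Then $P_l$ is a matching, $e_l(x_i)=e_l(y_j)$ for all $(i,j)\in P_l$, and
$$|P_l|\ \ge\ p-|\{i\mid l\in A(x_i)\}|-|\{j\mid l\in A(y_j)\}| .$$
Put $D_{ij}=\{l\mid(i,j)\in P_l\}$. Anchors are small, so summing over $l$ gives
$$\sum_{i,j}|D_{ij}|\ \ge\ p(d-1)-2p-2q\ \ge\ p(d-5). \tag{1}$$
If $p=1$, then $q=1$ and $|D_{11}|\ge d-5$, so the Claim applies.

Let $p\ge2$. Let $R$ be the set of pairs with $D_{ij}\neq\emptyset$, and put $r=\sqrt{|R|}$, so that $1\le r\le p$. Because each $P_l$ is a matching, no occurrence of an action is counted twice in
$$\sum_{(i,j)\in R}\big(|x_i|_{D_{ij}}+|y_j|_{D_{ij}}\big),$$
and this sum is at most $M$. For $(i,j)\in R$, the set $D_{ij}$ is blind for $x_i\neq y_j$. The induction hypothesis, the Cauchy–Schwarz inequality and (1) give
$$36M\ \ge\sum_{(i,j)\in R}(|D_{ij}|+5)^2\ \ge\ \Big(\frac{p(d-5)}r+5r\Big)^2 .$$
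If $r\ge2$, the expression in parentheses is at least $(d-5)+10$, since $p\ge r$. If $r<2$, then $p\geq 2$ and $d\geq 26$ show that it is at least
$$\frac{2(d-5)}r+5r\ =\ d+5+\frac{(2-r)(d-5-5r)}r\ \ge\ d+5 .$$
In both cases $36M\ge(d+5)^2$. ∎

### 3.3 Upper and lower bounds

**Theorem 2 (Sufficiency).** *If $k$ has $N\ge1$ actions, then $\mathsf{rw}(k)\le6\sqrt{2N}-5$. If moreover each lifeline carries at most $b$ actions, then $\mathsf{rw}(k)\le72b$.*

*Proof.* Let $k'\ne k$. We find a view within both bounds that separates $k$ from $k'$. Both bounds exceed $1$, so we may assume that the views of width at most $1$ agree. Then $|k'|_l=|k|_l$ for all $l$.

Choose an inclusion-minimal $D$ with $\pi_D(k)\ne\pi_D(k')$. It is non-empty, and by minimality it is blind for these two views. Th.1 gives
$$(|D|+5)^2\le72\,|k|_D\le72\min(N,\,b|D|),$$
and both bounds follow. ∎

For the converse we use the set $\mathsf{len}(k)\subseteq\mathbb N$ of lengths of traces of $k$. It is $\{0\}$ for $\varnothing$, $\{1\}$ for an action and $\{2\}$ for a value passing. It is computed by sums of sets for $\mathsf{seq}$ and $\mathsf{par}$, by union for $\mathsf{alt}$, and by taking the generated submonoid for $\mathsf{loop}$. This set is non-empty and invariant under $E$.

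**Theorem 3 (Necessity).** *Let $L$ be a set of $d\ge2$ lifelines, where $d$ is a power of two. There are two interactions $\mathsf{Even}_L\ne\mathsf{Odd}_L$ over $L$ that have no common trace and whose views agree on every set not containing $L$. Each has size at most $2d^2$ and exactly $d/2$ actions on each lifeline of $L$.*

*Proof.* Put $\mathsf{Even}_{\{l\}}=\varnothing$ and $\mathsf{Odd}_{\{l\}}=l!m$. Split a larger $L$ into halves $X,Y$ and put
$$\begin{aligned}
\mathsf{Even}_L&=\mathsf{alt}\big(\mathsf{seq}(\mathsf{Even}_X,\mathsf{Even}_Y),\ \mathsf{seq}(\mathsf{Odd}_X,\mathsf{Odd}_Y)\big),\\
\mathsf{Odd}_L&=\mathsf{alt}\big(\mathsf{seq}(\mathsf{Even}_X,\mathsf{Odd}_Y),\ \mathsf{seq}(\mathsf{Odd}_X,\mathsf{Even}_Y)\big).
\end{aligned}$$
By induction, these terms as written have $2d^2-1$ symbols and the stated numbers of actions. Also by induction, $\mathsf{len}(\mathsf{Even}_L)$ contains only even numbers and $\mathsf{len}(\mathsf{Odd}_L)$ only odd ones.

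It remains to show that erasing any $l\in L$ makes the two terms equal. This is clear for a singleton. For $l\in X$, the induction hypothesis gives $e_l(\mathsf{Even}_X)=e_l(\mathsf{Odd}_X)=z$. By commutativity, both terms then become $\mathsf{alt}(\mathsf{seq}(z,\mathsf{Even}_Y),\mathsf{seq}(z,\mathsf{Odd}_Y))$. The case $l\in Y$ is similar. ∎

Thus $\mathsf{rw}(\mathsf{Even}_L)\ge d=\sqrt{2N}=2b$, and both bounds of Th.2 have the right order. For arbitrary $N\ge2$ and $n\ge\sqrt{2N}$, take the largest power of two $d\le\sqrt{2N}$. It follows that
$$\sqrt{N/2}\ <\ \max_{|k|\le N}\mathsf{rw}(k)\ \le\ 6\sqrt{2N}-5 .$$

*Example 2.* Choice is not needed for the lower bound. Start from $l!m$ and $l?m$, and replace $\mathsf{alt}$ by $\mathsf{par}$ in the recursion. The two terms have $d^2$ actions each, and every erasure still makes them equal. They differ because, inductively and by cancellation, they have no common factor.

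Terms over actions, $\varnothing$, $\mathsf{seq}$ and $\mathsf{par}$ correspond modulo $E$ to labelled series-parallel pomsets [6]. So such a pomset with $N$ events is determined by its restrictions to sets of $O(\sqrt N)$ labels, and this order is optimal.

## 4 Algorithm for reconstruction

Th.2 involves a superpolynomial number of views and does not say how to combine them. We now give an algorithm that knows $\mathcal L$ and has an *oracle* for an unknown interaction $k$. On a query $L$, the oracle returns the normal form of $\pi_L(k)$. Occurrences of actions carry no identifiers linking one answer to another. "Polynomial" means polynomial in $n$ and $\mathsf{size}(k)$.

### 4.1 Isolating factors

**Lemma 3.** *The set $\theta(k)$ and the weight $w(k)$ can be computed from the views of width at most $1$. The kind of $k$, and a small $T$ such that $\pi_T(k)$ has that kind, can be computed in polynomial time from the views of width at most $4$.*

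*Proof.* The views $\pi_{\{l\}}(k)$ give the numbers $|k|_l$, and $w(k)=w(\pi_\emptyset(k))+|k|$.

Search for a small $T$ such that the kind of $\pi_{T\cup U}(k)$ is the same for all small $U$. The set $A(k)$ qualifies. For any $T$ that qualifies, taking $U=A(k)$ shows that the common value is the kind of $k$. ∎

For a multiset $K$ of terms, let $\pi_L[K]$ be the multiset of their projections onto $L$.

**Definition 3.** Let $k$ have binary kind $f$. Let $K$ be a non-empty submultiset of its factors, consisting of the first factor alone if $f=\mathsf{seq}$. An *isolation* of $K$ is a set $S\subseteq\mathcal L$ together with a polynomial-time procedure that computes $\pi_L[K]$ from $\pi_{S\cup L}(k)$, for every $L$.

**Lemma 4 (Isolation).** *If $k$ has binary kind, an isolation of some $K$ can be found in polynomial time. Its set $S$ satisfies $|S|\le6\log_2(w(k)+1)+4$, and all queries have width at most $6\log_2(w(k)+1)+8$.*

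*Proof.* We first find a set $B$ and a rule that selects, for each $L\supseteq B$, a multiset $\mathsf{sel}(L)$ of factors of $\pi_L(k)$. For a suitable $K$, these will satisfy:

- **(a)** There is a small $T_0$ such that $\pi_L(x)$ is prime for all $x\in K$ and all $L\supseteq B\cup T_0$.
- **(b)** If $L\supseteq B$ and $\pi_L(x)$ is prime for all $x\in K$, then $\mathsf{sel}(L)=\pi_L[K]$.

• **Case $f=\mathsf{seq}$.** Take $B=\emptyset$, let $K$ consist of the first factor $x$, and select the first factor of $\pi_L(k)$ if there is one. Then (a) holds with $T_0=A(x)$, and (b) follows from (F1).

• **Case $f\in\{\mathsf{alt},\mathsf{par}\}$.** Let $c(B,z)$ be the multiplicity of a prime $z$ among the factors of $\pi_B(k)$. Start with the small set given by Lem.3 as $B$, and with any factor $z$ of $\pi_B(k)$. As long as possible, replace $(B,z)$ by a pair $(B',z')$ with
$$B\subseteq B',\qquad|B'\setminus B|\le6,\qquad1\le c(B',z')\le c(B,z)/2 .$$
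Each search takes $O(n^6)$ queries. By (F3) there are at most $\log_2(w(k)+1)$ replacements.

For the final pair $(B,z)$, let $K$ consist of the factors $x$ of $k$ such that $z$ is a factor of $\pi_B(x)$. It is non-empty. Let $\mathsf{sel}(L)$ consist of the factors $y$ of $\pi_L(k)$ such that $z$ is a factor of $\pi_B(y)$.

If $x\notin K$, no factor $y$ of $\pi_L(x)$ is selected, because the factors of $\pi_B(y)$ are among those of $\pi_B(x)$. If $x\in K$ and $\pi_L(x)$ is prime, then $\pi_L(x)$ is selected. This proves (b).

For (a), fix $x_0\in K$ and put $T_0=A(x_0)$. Let $x\in K$, let $U$ be small, and put $B'=B\cup T_0\cup A(x)\cup U$. Both $z_0=\pi_{B'}(x_0)$ and $z_1=\pi_{B'}(x)$ are prime, so they are factors of $\pi_{B'}(k)$. Each copy of either of them contributes a copy of $z$ to $\pi_B(k)$. If $z_0\ne z_1$, then
$$c(B',z_0)+c(B',z_1)\le c(B,z),$$
and one more replacement would be possible. Hence $z_0=z_1$. It follows that $\pi_{B\cup T_0\cup U}(x)=\pi_{B\cup T_0\cup U}(x_0)$, which is prime. Since $U$ was arbitrary, Lem.2 gives (a).

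• **Finding $S$.** The algorithm does not know $T_0$. Call a small set $T$ *accepted* if, for all small $U$ and $V$, every member of $\mathsf{sel}(B\cup T\cup U\cup V)$ has a prime projection onto $B\cup T\cup U$. By (a) and (b), $T_0$ is accepted. So exhaustive search finds an accepted $T$.

Taking $V=T_0$ and using (a) and (b), we see that $\pi_{B\cup T\cup U}(x)$ is prime for all $x\in K$ and all small $U$. Put $S=B\cup T$. By Lem.2 and (b), $\mathsf{sel}(S\cup L)=\pi_{S\cup L}[K]$ for every $L$. Projecting its members onto $L$ gives $\pi_L[K]$.

Finally, $|B|\le6\log_2(w(k)+1)+2$, and every query has width at most $|B|+6$. ∎

### 4.2 Rules and example

The deterministic procedure $\mathsf{Rec}(k)$ accesses $k$ only through its oracle. It first applies Lem.3. If the kind is binary, it also computes an isolation $S$ of some $K$ by Lem.4. This gives an oracle for the product of $K$. By (F3), comparing the weight of that product with $w(k)$ tells whether $K$ contains all the factors. The procedure then applies the rules of Fig.1.

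> **(Leaf)** If $k$ is $\varnothing$ or an atom, return $\pi_{\theta(k)}(k)$.
>
> **(Loop)** If $k=\mathsf{loop}(k')$, return $\mathsf{loop}(\mathsf{Rec}(k'))$. Views of $k'$ are read from those of $k$.
>
> **(Split)** If $K$ omits some factor, write $k=f(k_1,k_2)$, where $k_1$ is the product of $K$. The query $S\cup L$ gives $\pi_L(k_1)$ and, by cancellation, $\pi_L(k_2)$. Compute both weights, and use this oracle to run $\mathsf{Rec}$ on a part of least weight. Then run $\mathsf{Rec}$ on the other part, answering a query $L$ by cancelling the view of the known part from $\pi_L(k)$. Return $f(k_1,k_2)$.
>
> **(Test)** If $K$ contains all the factors, start a trial run of $\mathsf{Rec}$. Answer each query $L$ by the common value of the members of $\pi_L[K]$, and abort if they are not all equal.
>
> - If the trial returns $x$, return the $f$-product of $|K|$ copies of $x$.
> - If it aborts at $L$, remove lifelines one at a time to obtain an inclusion-minimal $D\subseteq L$ such that the members of $\pi_D[K]$ are not all equal. Choose $z\in\pi_D[K]$. Keep in $K$ only the factors $x$ with $\pi_D(x)=z$, replace $S$ by $S\cup D$, and apply (Split).

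**Fig.1.** Reconstruction rules.

In the last case, $S\cup D$ does isolate the new $K$. One computes $\pi_{D\cup L}[K]$ for the old $K$, keeps the members whose projection onto $D$ is $z$, and projects them onto $L$.

The order of the two calls in (Split) matters. Only the lighter part pays for the extra lifelines in $S$.

*Example 3.* Let $k=\mathsf{par}(\mathsf{Even}_L,\mathsf{Odd}_L)$ with $|L|\ge16$. The two factors agree on all views of width at most $8$, so Lem.4 isolates them together. The trial run of (Test) works on both at once until it makes a query containing $L$. It then aborts with $D=L$, and (Split) treats the factors separately.

### 4.3 Properties

**Theorem 4 (Termination and correctness).** *For every interaction $k$, $\mathsf{Rec}(k)$ returns $k$ in polynomial time.*

*Proof.* We show by induction on $\sigma=\mathsf{size}(k)$ that $\mathsf{Rec}(k)$ returns $k$ and involves at most $\sigma^2$ calls, itself included. This is clear for (Leaf) and (Loop).

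In (Test), every answer given to the trial run is correct for every factor $x$ of $k$. The trial is therefore an initial part of the run $\mathsf{Rec}(x)$, for each such $x$. In particular, it involves at most $\mathsf{size}(x)^2$ calls. If it finishes, the induction hypothesis shows that every factor equals its output. The result is then correct, and $1+\mathsf{size}(x)^2\le\sigma^2$.

In (Split), both recursive calls have correct oracles. Put $\sigma_i=\mathsf{size}(k_i)$. An aborted trial involves at most $\min(\sigma_1,\sigma_2)^2$ calls, as we may take $x$ in the part of smaller size. The total is at most
$$1+\min(\sigma_1,\sigma_2)^2+\sigma_1^2+\sigma_2^2\ \le\ (\sigma_1+\sigma_2+1)^2=\sigma^2 .$$

Each call does polynomial work of its own, and calls are nested to depth at most $\sigma$. Each query to a simulated oracle needs one query to the oracle above it and polynomial processing. Hence the total time is polynomial. ∎

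**Theorem 5 (Width).** *Let $\sigma=\mathsf{size}(k)\geq 2$. All queries of $\mathsf{Rec}(k)$ have width $O(\sqrt\sigma)$. If each lifeline carries at most $b$ actions, they also have width $O((b+\log\sigma)\log\sigma)$.*

*Proof.* We first bound the set $D$ in (Test). Take two factors $x,x'$ with $\pi_D(x)\ne\pi_D(x')$. By minimality, $D$ is empty or blind for these two views. In the latter case Th.1 gives
$$(|D|+5)^2\le36\,(|x|_D+|x'|_D)\le36\,|k|_D .$$
Thus $|D|\le\min(6\sqrt{w(k)},\,36b)$, where $b$ is any bound on the number of actions per lifeline.

For real $u\ge1$ put
$$h(u)=6\log_2(u+1)+8+\min(6\sqrt u,\,36b),\qquad H(u)=h(u)+H(u/2),$$
and put $H(u)=4$ for $0\le u<1$. The function $H$ is non-decreasing. We show by induction on size that all queries of $\mathsf{Rec}(k)$ have width at most $H(w(k))$.

The queries of Lem.3, Lem.4, (Leaf) and the weight computations satisfy this bound. Queries from the call in (Loop), and from the second call in (Split), are passed on unchanged and concern a term of weight at most $w(k)$.

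The first call in (Split) concerns a term of weight at most $w(k)/2$. So does the trial run, viewed as an initial part of the run on a lightest factor. Their queries are enlarged by at most $h(w(k))$ lifelines, giving width at most $h(w(k))+H(w(k)/2)=H(w(k))$. The queries used to find $D$ are subsets of the query at which the trial aborted. This completes the induction.

Finally, $h(u)=O(\sqrt u)$ gives $H(u)=O(\sqrt u)$ by summing a geometric series. The recursion for $H$ has $O(\log(u+1))$ steps, which gives the second bound. We conclude with $w(k)\le2\sigma$. ∎

By Th.3, any correct algorithm must make a query of width at least $\sqrt{\sigma/2}$ on $\mathsf{Even}_L$, whatever its running time.

## 5 Reconstruction modulo further equations

Modulo $E$, erasing all the lifelines of a subterm can leave a residue such as $\mathsf{loop}(\varnothing)$. Consider
$$E_0=E\cup\{\mathsf{alt}(\varnothing,\varnothing)\approx\varnothing,\ \mathsf{loop}(\varnothing)\approx\varnothing\},\qquad E_1=E_0\cup\{\mathsf{alt}(x,\varnothing)\approx x\}.$$
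The theory $E_0$ removes these residues. Its two extra laws are used implicitly in the soundness proof for composition in [10, Sec.6], where the local subterms of the other view must project to $\varnothing$. The theory $E_1$ also forgets empty branches of choices. It does not preserve traces, and we use it only to describe what narrow views can miss.

Projections respect any equations that contain no atoms, so Def.1 makes sense modulo such equations.

**Property 1.** *Let $E'\supseteq E$ be a set of atom-free equations that preserves $\mathsf{len}$ and implies $\mathsf{alt}(\varnothing,\varnothing)\approx\varnothing$. For $2\le N\le n$, some interaction with $N$ actions has reconstruction width at least $N$ modulo $E'$.*

*Proof.* Take $k=\mathsf{alt}(l_1!m,\dots,l_N!m)$ on distinct lifelines, and $k'=\mathsf{alt}(k,\varnothing)$. They differ modulo $E'$, since $\mathsf{len}(k)=\{1\}$ and $\mathsf{len}(k')=\{0,1\}$. If $L$ omits some $l_i$, then $\pi_L(k)$ already has a branch $\varnothing$, which absorbs the additional branch of $\pi_L(k')$. ∎

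This applies to $E_0$. It also applies to $E$ with the idempotence of $\mathsf{alt}$, an extension proposed in [10]. For $E_0$, empty branches are the only obstacle to the square-root bound.

**Theorem 6.** *Th.1, Th.2, Th.4 and Th.5 hold modulo $E_1$. In particular, suppose that $k$ has $N\ge1$ actions and that the views of $k$ and $k'$ of width at most $6\sqrt{2N}-5$ agree modulo $E_0$. Then $k=_{E_1}k'$.*

*Proof.* Normal forms modulo $E_1$ are obtained by deleting $\varnothing$ below all three binary symbols, replacing $\mathsf{loop}(\varnothing)$ by $\varnothing$, flattening and sorting. The only normal form without actions is $\varnothing$.

Fact (F1) holds, with $\varnothing$ now also the empty $\mathsf{alt}$-product. In particular, $\mathsf{loop}$ remains injective, since $\mathsf{loop}(x)=\varnothing$ only for $x=\varnothing$. Fact (F2) is unchanged, and (F3) holds with $w(k)=|k|$. In Lem.1, treat $\mathsf{alt}$ like $\mathsf{par}$, taking one lifeline from each of two factors, and anchor a loop by one lifeline of its body.

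The proofs of Lem.2–4 and of the four theorems use only these facts about the equations. The last assertion follows because views that agree modulo $E_0$ also agree modulo $E_1$. ∎

## 6 Application to the composition of interactions

We return to $E$ and to the experiment of [10], which uses balanced bipartitions of the lifelines.

By Th.3, $\mathsf{Even}_L$ and $\mathsf{Odd}_L$ have the same two views for every partition of $L$ into two non-empty sets. They contain only emissions, so there are no gates to place. No composition procedure can recover both from these views, even if it is given all the partitions.

Th.1 shows that such ambiguity requires a number of actions quadratic in the number of lifelines.

**Property 2.** *Let $k$ have $N\ge1$ actions, and put $\rho=6\sqrt{2N}-5$.*

1. *If $\lceil n/2\rceil\ge\rho$, the sides of all balanced bipartitions of $\mathcal L$ together determine $k$.*
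2. *If $D\subseteq\mathcal L$ and $|D|>\rho$, the sets $\mathcal L\setminus\{l\}$ with $l\in D$ determine $k$.*

*Proof.* (1) Every set of at most $\rho$ lifelines lies within one side of a balanced bipartition, so Th.2 applies.

(2) Let $k'$ have the same views. Since $|D|\ge2$, each lifeline is kept in one of them, so $|k'|=N$. If $k'\ne k$, then $D$ is blind for $k$ and $k'$. Th.1 gives $(|D|+5)^2\le72N$, a contradiction. ∎

The views cannot all be fixed in advance if one wants to use only polynomially many narrow ones.

**Property 3.** *Let $N\ge2$, $n\ge\sqrt{2N}$ and $1\le u\le n$. Suppose that a family $\mathcal S$ of sets of at most $u$ lifelines determines every interaction with at most $N$ actions. Then $|\mathcal S|\ge(n/u)^{\sqrt{N/2}}$.*

*Proof.* Let $d$ be the largest power of two with $d\le\sqrt{2N}$. By Th.3, every set of $d$ lifelines is contained in a member of $\mathcal S$. Hence $u\geq d$ and $|\mathcal S|\ge\binom nd/\binom ud\ge(n/u)^d$. Finally, $d>\sqrt{N/2}$. ∎

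In particular, a fixed list of balanced bipartitions that determines all these interactions has length $2^{\Omega(\sqrt N)}$. The interactions used in this proof have size $O(N)$, so $\mathsf{Rec}$ recovers each of them from a number of views polynomial in $n$ and $N$.

## 7 Conclusion

Modulo associativity, commutativity and unit, views of width $\Theta(\sqrt N)$ are sufficient, and in the worst case necessary, to determine an interaction with $N$ actions. A polynomial-time adaptive algorithm attains the corresponding bound in terms of size. Modulo $E_0$, the same width determines an interaction up to empty branches.

These results are asymptotic. The constants are too large to explain the successful recoveries on the small benchmarks of [10], and the algorithm has not been implemented. The best constant in Th.2 remains open. It would also be useful to know which restrictions on choices restore a square-root bound for exact reconstruction modulo $E_0$ or idempotence.
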